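\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\iin}{\mathit{in}}
\newcommand{\prop}{\mathit{true}}
\newcommand{\expand}{\mathit{expn}}

\begin{document}

\title{Graded CTL Model Checking of Hierarchical Machines\\ through One Counting Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Model Checking, Graded CTL, Hierarchical State Machines, Fixed Points.

\begin{abstract}
\noindent
Napoli and Parente showed that a sequential, single-entry Hierarchical State Machine $\M$ can be checked against a graded-CTL formula $\varphi$ in time $O(|\M|\,2^{|\varphi|\,d\log\bar k})$. Here $d\ge1$ bounds the number of exits of a component, $\bar k-2$ is the largest grade in $\varphi$, and time is measured on a unit-cost RAM. We give a short, self-contained proof of this bound and of its extension to machines with scope-dependent properties. All three temporal operators are reduced to one counting recurrence, which is solved component by component by raising counters. The proof needs no classification of cycles and calls no earlier model-checking algorithm.
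\end{abstract}

\section{Introduction}

A counterexample found by a model checker can serve as a test case, and a tester usually wants several of them. This led Napoli and Parente \cite{NP11} to study specifications that count executions, on models that keep the modular structure of a design.

Their specification language is \emph{graded-CTL} \cite{FNP09}, whose quantifier $E^{>k}$ asks for more than $k$ distinct paths with a given property. Their models are \emph{Hierarchical State Machines} (HSMs) \cite{AY01}, in which a vertex, called a box, may stand for another machine. A protocol that makes two attempts to send a message, for instance, can use two boxes for one sending routine. They also treat \emph{Scope-dependent} HSMs (SHSMs) \cite{LNPP08}, where a proposition placed on a box holds everywhere inside it. Expanding all boxes may take exponential space. The main theorem of \cite{NP11} says that, for a fixed formula and a fixed number of exits, model checking is nevertheless linear in the size of the unexpanded model.

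The argument in \cite{NP11} treats the next operator on its own. For the globally and until operators it first runs the CTL algorithm of \cite{AY01}. It then relies on two characterizations, stated there without proof, that separate cycles with branching from cycles without. One family of auxiliary graphs detects branching cycles across the levels of the hierarchy. A second family, with the other cycles contracted, is used to count paths.

Our contribution is a proof of the same bounds without these steps. We reduce every temporal operator, for every grade including $0$, to counting finite paths that follow edges of a set $B$ and end with an edge of a set $A$. For the globally operator, $A$ consists of the edges after which the path can go on forever \emph{without leaving the current machine}, a condition that does not depend on where that machine is used. The count is then the least solution of a one-line recurrence. A least solution can be computed by raising counters, whatever the cycles of the graph look like.

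Apart from this reduction, the tools are known. Copying a machine once for each context at its exits is due to Alur and Yannakakis \cite{AY01}, whose cycle detection also exploits the fact that a cycle has a highest level. Contexts with values in $\{0,\dots,k+1\}$ come from \cite{NP11}, and the removal of scopes from \cite{LNPP08,NP11}. On flat structures, evidences are counted by summing over successors in \cite{FNP09,FNP09b}. Tabulating the effect of a component is the functional approach of Sharir and Pnueli \cite{SP81}, and a similar method underlies the model checker of Burkart and Steffen \cite{BS92}. Our Claim~\ref{cl:subst} is a form of Beki\'c's principle \cite{B84}, and the counters are raised by a standard worklist iteration \cite{K73}.

We know of no other proof of the bounds of \cite{NP11}. The game-based method of \cite{AKM12} and the grammar-based method of \cite{PM26} concern logics without grades. The graded logics of \cite{BMM12,AMR14} count paths differently and are studied on flat structures.

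Sections~\ref{sec:ctl} and~\ref{sec:hsm} define the logic and the machines. Section~\ref{sec:mc} contains the algorithm and all proofs, and Section~\ref{sec:end} concludes.

\section{Graded CTL}\label{sec:ctl}

A \emph{Kripke structure} over a set $AP$ of atomic propositions has a finite set of states, an initial state, a transition relation, and a labeling of states by subsets of $AP$. We do not need the relation to be total. A \emph{path} is a nonempty finite or infinite sequence of states joined by transitions. Two paths are \emph{distinct} if they differ at a position that both have, that is, if neither is a prefix of the other.

The formulas of graded-CTL \cite{FNP09,NP11} are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid E^{>k}\X\varphi \mid E^{>k}\G\varphi \mid E^{>k}\varphi\U\varphi ,
\]
where $p\in AP$ and the \emph{grade} $k$ is a non-negative integer. Propositions and Boolean connectives have their usual meaning. An \emph{evidence}
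\begin{itemize}
\item of $\X\theta_1$ is a path of two states whose second state satisfies $\theta_1$;
\item of $\G\theta_1$ is an infinite path whose states all satisfy $\theta_1$;
\item of $\theta_1\U\theta_2$ is a finite path whose last state satisfies $\theta_2$ and whose earlier states satisfy $\theta_1$.
\end{itemize}
A state satisfies $E^{>k}\theta$ when $k+1$ pairwise distinct evidences of $\theta$ start from it.

We write $|\varphi|$ for the number of Boolean and temporal operators of $\varphi$, and $AP_\varphi$ for the set of its propositions. We let $\bar k$ be its largest grade plus $2$, with $\bar k=2$ if it has no temporal operator. Logarithms are binary.

\section{Scope-dependent Hierarchical State Machines}\label{sec:hsm}

\begin{definition}
An \emph{SHSM} is a sequence $\M=(M_1,\dots,M_h)$ of \emph{machines} with disjoint vertex sets. The machine $M_j$ has:
\begin{itemize}
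\item a finite set $V_j$ of vertices, divided into \emph{nodes} and \emph{boxes}, and a label $\prop(v)\subseteq AP$ for each vertex $v$;
\item an initial node $\iin_j$ and a set $\OUT_j$ of exit nodes;
\item for each box $b$, an index $1\le\expand(b)<j$, naming the machine to which $b$ \emph{expands};
\item a set $E_j$ of edges $(w,v)$, where $v\in V_j$, and $w$ is either a node of $M_j$ or a pair $(b,z)$ with $b$ a box of $M_j$ and $z\in\OUT_{\expand(b)}$.
\end{itemize}
It is an \emph{HSM} if all boxes have empty labels.
\end{definition}

A pair $(b,z)$ with at least one outgoing edge is a \emph{port}. The size $|M_j|$ counts vertices and edges, and $|\M|=\sum_j|M_j|$. We put $d=\max\{1,|\OUT_1|,\dots,|\OUT_h|\}$. Running times refer to the usual unit-cost RAM, where a table look-up or a test $p\in\prop(v)$ takes constant time.

\paragraph{Semantics.}
The flat Kripke structure $\M_j^F$ is defined by induction on $j$. Its states are the nodes of $M_j$ and the sequences $bs$, where $b$ is a box of $M_j$ and $s$ is a state of $\M^F_{\expand(b)}$. A state is thus a sequence of boxes followed by a node, and its label is the union of their labels. To nodes, boxes and ports we associate the states
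\[
\hat u=u,\qquad \hat b=b\,\iin_{\expand(b)},\qquad \widehat{(b,z)}=bz .
\]
Each transition is \emph{generated} by an edge, written above the arrow:
\begin{itemize}
\item an edge $e=(w,v)\in E_j$ gives $\hat w\xrightarrow{e}\hat v$;
\item for a box $b$ of $M_j$, a transition $s\xrightarrow{e}t$ of $\M^F_{\expand(b)}$ is inherited as $bs\xrightarrow{e}bt$.
\end{itemize}
The semantics of $\M$ is $\M^F=\M_h^F$, with initial state $\iin_h$.

Two edges can generate the same transition only if they have the forms $(z,\iin_i)$ and $((b,z),b)$ with $\expand(b)=i$. We delete the second edge of each such pair. This takes linear time and changes no flat structure. From now on each transition has exactly one generating edge.

\paragraph{Splittings.}
A \emph{splitting} of $\M$ consists of one copy of $M_h$ and one or more copies of each other machine. Each copy of a box $b$ expands to some copy of $M_{\expand(b)}$. Forgetting the copies gives an isomorphism between the two flat structures, because the copies met along a state are determined one after another, starting from the top. We identify these flat structures.

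\section{Model checking Problem}\label{sec:mc}

The problem is to decide whether the initial state of $\M^F$ satisfies $\varphi$. We first solve it for an HSM $\M$.

A formula is \emph{resolved} once we have flagged a set of nodes so that a state of $\M^F$ satisfies the formula exactly when its last node is flagged. Atomic propositions are resolved by the labels, and Boolean operators act on flags node by node. A resolved formula stays resolved in any splitting. So consider $\psi=E^{>k}\theta$, where $\theta$ is $\X\theta_1$, $\theta_1\U\theta_2$ or $\G\theta_1$, and the operands are resolved. We shall build a splitting in which $\psi$ is resolved.

\paragraph{One counting problem.}
For a transition $s\xrightarrow{e}t$, the last nodes of $s$ and of $t$ depend only on $e$. We say that $e$ \emph{leaves} $\theta_i$ if the former is flagged for $\theta_i$, and \emph{enters} $\theta_i$ if the latter is. Define two sets of edges by the following table, where a \emph{$B$-path} is a path whose transitions are all generated by edges of $B$.
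\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|p{8cm}}
$\theta$ & $B$ & $A$\\ \hline
$\X\theta_1$ & $\emptyset$ & the edges entering $\theta_1$\\
$\theta_1\U\theta_2$ & the edges leaving $\theta_1$ & the edges of $B$ entering $\theta_2$\\
$\G\theta_1$ & the edges leaving $\theta_1$ & the edges $(w,v)\in B\cap E_j$, for $1\le j\le h$, such that $\M_j^F$ has an infinite $B$-path from $\hat v$
\end{tabular}
\end{center}
A path is \emph{good} if it consists of a finite $B$-path, possibly a single state, followed by one transition generated by an edge of $A$. Let $N(s)$ be the largest $n\le k+1$ such that $n$ pairwise distinct good paths start from $s$ in $\M^F$.

\begin{claim}\label{cl:reduce}
A state $s$ satisfies $\psi$ if and only if either $N(s)>k$, or $\psi=E^{>0}\theta_1\U\theta_2$ and $s$ satisfies $\theta_2$.
\end{claim}

\begin{proof}
For $\X$ and $\U$, the good paths are exactly the evidences with at least one transition. The only other possible evidence is the one-state path $s$, for $\U$. It is a prefix of every path from $s$, so it matters only when $k=0$.

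For $\G$, each good path extends to an evidence by the definition of $A$, and extensions of distinct paths are distinct. Conversely, it suffices to show that every evidence uses edges of $A$ infinitely often. Then $k+1$ distinct evidences can each be cut after such an edge, late enough to remain pairwise distinct.

In any suffix of an evidence, choose a transition whose edge $e=(w,v)\in E_j$ has the largest $j$. It leads to a state $\alpha\hat v$, where $\alpha$ is a possibly empty sequence of boxes. A transition from a state $\alpha t$ is either inherited from $\M_j^F$, or generated by an edge out of the last box of $\alpha$. The maximality of $j$ excludes the second kind. The rest of the evidence is therefore inherited from an infinite $B$-path of $\M_j^F$ starting at $\hat v$, and so $e\in A$.
\end{proof}

Let $D=\{0,\dots,k+1\}$, with the truncated sum $m\oplus n=\min\{m+n,k+1\}$. Empty sums are $0$, and $[C]$ is $1$ if the condition $C$ holds and $0$ otherwise. Recall that a monotone system $y=\Phi(y)$ with finitely many unknowns in $D$ has a least solution, reached by iterating $\Phi$ from $0$. This solution lies below every $y$ with $y\ge\Phi(y)$, and it can only grow when $\Phi$ grows.

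\begin{claim}\label{cl:rec}
Let $f_e(n)=\max\{[e\in A],\,[e\in B]\cdot n\}$. Then $N$ is the least solution, on the states of $\M^F$, of
\[
y(s)=\bigoplus_{s\xrightarrow{e}t}f_e(y(t)).
\]
\end{claim}

\begin{proof}
Define $N_r$ like $N$, using only good paths with at most $r$ transitions. Then $N_0=0$, and $N_r=N$ for large $r$. Paths with different first transitions are distinct, so the contributions of the transitions from $s$ add up. A nonempty family of pairwise distinct good paths beginning with $s\xrightarrow{e}t$ has one of two forms. It may be this transition alone, which is allowed when $e\in A$. Otherwise it is obtained by prefixing $s$ to pairwise distinct good paths from $t$, which is allowed when $e\in B$. Hence $N_{r+1}(s)=\bigoplus_{s\xrightarrow{e}t}f_e(N_r(t))$, and the $N_r$ are the iterates from $0$.
\end{proof}

For example, let $s$ satisfy $\theta_1$ and have a self-loop as its only transition, and let $\theta=\G\theta_1$. Plain summation over successors would give the uninformative equation $y=y$. Since the loop is in $A$, our equation is $y=\max\{1,y\}$, whose least solution is the correct count $1$.

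\paragraph{Solving the recurrence on the hierarchy.}
In the next two claims, the $f_e:D\to D$ may be any monotone functions computable in constant time. A \emph{context} for $M_j$ is a map $g:\OUT_j\to D$, taken to be $0$ on all other arguments. It represents the contribution of the edges that leave an enclosing box. Let $y_{j,g}$ be the least solution, on the states of $\M_j^F$, of
\begin{equation}\label{eq:flat}
y(s)=g(s)\oplus\bigoplus_{s\xrightarrow{e}t}f_e(y(t)).
\end{equation}
It is monotone in $g$. For the functions of Claim~\ref{cl:rec} we have $N=y_{h,0}$.

We replace \eqref{eq:flat} by a system with one unknown for each vertex and each port of $M_j$:
\begin{align}
x(w)&=g(w)\oplus\bigoplus_{e=(w,v)\in E_j}f_e(x(v)) &&\text{for a node or port $w$,}\label{eq:node}\\
x(b)&=y_{i,x_b}(\iin_i) &&\text{for a box $b$ with $\expand(b)=i$.}\label{eq:box}
\end{align}
Here $x_b$ is the context that maps $z$ to $x(b,z)$ if $(b,z)$ is a port, and to $0$ otherwise. This system is monotone. Let $x_{j,g}$ be its least solution.

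\begin{claim}\label{cl:subst}
Let $x=x_{j,g}$. For all nodes $u$ of $M_j$ and all states $bs$ of $\M_j^F$, with $i=\expand(b)$,
\[
y_{j,g}(u)=x(u)\qquad\text{and}\qquad y_{j,g}(bs)=y_{i,x_b}(s).
\]
In particular, $y_{j,g}(\hat v)=x(v)$ for every $v\in V_j$.
\end{claim}

\begin{proof}
Given any $D$-valued function $y$ on the states of $\M_j^F$, define its \emph{trace} $\tilde y$ by $\tilde y(v)=y(\hat v)$ on vertices, and then by \eqref{eq:node} on ports. The transitions from $bs$ are those inherited from $s$ and, if $(b,s)$ is a port, those generated by its edges. The latter contribute $\tilde y_b(s)$ to the sum. Thus $y$ solves \eqref{eq:flat} if and only if
\begin{itemize}
\item[(a)] $\tilde y$ satisfies \eqref{eq:node}, and
\item[(b)] for every box $b$, the map $s\mapsto y(bs)$ solves \eqref{eq:flat} for $M_{\expand(b)}$ in the context $\tilde y_b$.
\end{itemize}

Now let $y=y_{j,g}$, and let $y'$ be given by the right-hand sides in the claim. The trace of $y'$ is $x$, by \eqref{eq:node} and \eqref{eq:box}. So $y'$ satisfies (a) and (b), and $y\le y'$.

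Conversely, (b) gives $y_{i,\tilde y_b}(s)\le y(bs)$. With $s=\iin_i$, this says that $\tilde y$ satisfies \eqref{eq:box} with $\ge$ in place of $=$. Together with (a), it follows that $x\le\tilde y$. Hence $y'(u)=x(u)\le y(u)$ and $y'(bs)=y_{i,x_b}(s)\le y_{i,\tilde y_b}(s)\le y(bs)$.
\end{proof}

\begin{claim}\label{cl:time}
The solutions $x_{j,g}$, for all $j$ and $g$, can be computed in total time $O(|\M|\,(k+2)^d)$.
\end{claim}

\begin{proof}
Treat $M_1,\dots,M_h$ in order. By Claim~\ref{cl:subst}, the right-hand side of \eqref{eq:box} is $x_{i,x_b}(\iin_i)$, an entry of a table that is already filled.

Given $g$, start from $x=0$. While some unknown is smaller than its right-hand side, add $1$ to it. By monotonicity, $x\le x_{j,g}$ holds throughout. At the end every unknown is at least its right-hand side, so $x=x_{j,g}$.

To implement this, maintain the untruncated sums in \eqref{eq:node}, each table index $x_b$ as a number in base $k+2$, and a list of the unknowns that are too small. Raising a vertex changes one sum for each incoming edge, and raising a port changes one index. Each unknown is raised at most $k+1$ times, so the run costs $O((k+2)|M_j|)$.

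One run can serve $k+2$ contexts. Fix an exit $z$ and the values of $g$ at the other exits. Let $g(z)$ go through $0,\dots,k+1$, recording each solution and \emph{never resetting $x$}. The invariant $x\le x_{j,g}$ survives, because $x_{j,g}$ is monotone in $g$. Each unknown is still raised at most $k+1$ times, so the cost, including the recording, is still $O((k+2)|M_j|)$. At most $(k+2)^{d-1}$ runs cover all contexts of $M_j$; a machine without exits needs just one.
\end{proof}

Claims~\ref{cl:subst} and~\ref{cl:time} use the order of $D$ only through monotonicity. Reversing it proves both for \emph{greatest} solutions, with the counters and $g(z)$ going down from $k+1$.

We can now prove the first of the two bounds.

\begin{theorem}[\cite{NP11}]\label{th:hsm}
Whether an HSM $\M$ satisfies a graded-CTL formula $\varphi$ can be decided in time $O(|\M|\,\bar k^{\,|\varphi|\,d})=O(|\M|\,2^{|\varphi|\,d\log\bar k})$.
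\end{theorem}

\begin{proof}
Consider $\psi=E^{>k}\theta$ with resolved operands. The sets $A$ and $B$ are read off the flags, except for $A$ when $\theta=\G\theta_1$. In that case take \eqref{eq:flat} over $\{0,1\}$, with $g=0$ and $f_e(n)=[e\in B]\cdot n$. Its greatest solution is the indicator of the states of $\M_j^F$ from which an infinite $B$-path starts. Indeed, this indicator is a solution, and in any solution a state of value $1$ has a $B$-transition to a state of value $1$. Claims~\ref{cl:subst} and~\ref{cl:time} give its values at all the states $\hat v$, and hence $A$, in time $O(|\M|\,2^d)$.

Next compute all $x_{j,g}$ for the functions of Claim~\ref{cl:rec}. Form the splitting with top machine $M_h^0$ and a copy $M_j^g$ for each $j<h$ and each context $g$. In $M_j^g$, let the box $b$ expand to $M_{\expand(b)}^{x_b}$, where $x=x_{j,g}$. If a state $s$ ends with the node $u$ of $M_j^g$, then Claim~\ref{cl:subst}, applied once for each vertex of $s$, gives
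\[
N(s)=y_{h,0}(s)=x_{j,g}(u).
\]
So $N(s)$ depends only on the last node of $s$, and Claim~\ref{cl:reduce} supplies the flags for $\psi$. The whole step takes time $O(|\M|\,\bar k^d)$ and multiplies the size by at most $\bar k^d$.

Finally, treat the operators of $\varphi$ from the inside out, with $\M$ again denoting the input. After $r$ operators the size is at most $|\M|\,\bar k^{rd}$. For the $r$-th operator we carry the flags of its operands, and no others, through the earlier splittings, and then resolve it. This costs $O(\sum_{q\le r}|\M|\,\bar k^{qd})$, which is $O(|\M|\,\bar k^{rd})$ since $\bar k^d\ge2$. Summing over $r\le|\varphi|$ gives the bound. The answer is the flag for $\varphi$ at the initial node of the top machine.
\end{proof}

An SHSM is reduced to an HSM by one more splitting, as in \cite{LNPP08,NP11}. Restrict all labels to $AP_\varphi$. Take the top machine $M_h^\emptyset$ and a copy $M_j^P$ for each $j<h$ and $P\subseteq AP_\varphi$. In $M_j^P$, let the box $b$ expand to $M_{\expand(b)}^{P\cup\prop(b)}$. If a state ends in $M_j^P$, then $P$ is the union of the labels of its boxes. We may therefore label each node $u$ of $M_j^P$ by $P\cup\prop(u)$ and erase the labels of the boxes, without changing the label of any state. The resulting HSM has size at most $|\M|\,2^{|AP_\varphi|}$, has the same $d$, and is built in time $O(|\M|\,2^{|AP_\varphi|})$. Applying Theorem~\ref{th:hsm} to it proves the second bound.

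\begin{theorem}[\cite{NP11}]
Whether an SHSM $\M$ satisfies a graded-CTL formula $\varphi$ can be decided in time $O(|\M|\,2^{|\varphi|\,d\log\bar k+|AP_\varphi|})$.
\end{theorem}

\section{Conclusions}\label{sec:end}

We have proved both bounds of Napoli and Parente, with the same exponents, from the definitions and elementary properties of monotone maps on finite lattices. The three temporal operators differ only in the choice of two sets of edges. Distinctness of paths is confined to Claims~\ref{cl:reduce} and~\ref{cl:rec}, while Claims~\ref{cl:subst} and~\ref{cl:time} hold for arbitrary monotone edge functions. When all grades are $0$ we have $\bar k=2$, so the same proof also gives the CTL bounds $O(|\M|\,2^{|\varphi|\,d})$ for HSMs \cite{AY01} and $O(|\M|\,2^{|\varphi|\,d+|AP_\varphi|})$ for SHSMs \cite{LNPP08}.

\end{document}
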